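# A Short Proof of the Confluent Ranking Theorem for Probabilistic Lambda Calculus

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kenyon-Roberts and Ong proved that a closed term of probabilistic PCF terminates almost surely if it has a measurable ranking function, possibly sparse or antitone, with respect to a reduction strategy. The strategy may contract deterministic redexes anywhere, but may sample only at certain safe positions. We give a short, self-contained proof of this theorem. The main observation is that the call-by-value termination probability is itself a supermartingale along every such strategy. This property concerns a single step, and it is proved by elementary inductions, with no rearrangement of reduction sequences. One further inequality treats all four kinds of ranking function together. A labelling argument shows that the conclusion also holds on the sample space of the original statement.

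## I. INTRODUCTION

A probabilistic program is *almost surely terminating* (AST) if it halts with probability 1. A common way to prove this is to exhibit a *ranking function*, a non-negative quantity that decreases on average as the program runs. Kenyon-Roberts and Ong [1] developed this method for PPCF, a simply typed call-by-value language with recursion and continuous sampling.

Their most general soundness result is the confluent ranking theorem [1, Thm. VI.15]. It allows the ranking function to be defined only at selected terms (*sparse*), and to decrease more slowly where it is large (*antitone*). It also allows the function to follow a reduction strategy other than call-by-value, while still certifying call-by-value termination.

The last feature accounts for most of their proof. Random choices are indexed by equivalence classes of positions in reduction sequences. Reduction sequences are then sorted into call-by-value order, and a long case analysis shows that the sorted sequence is unique [1, App. D]. Separate arguments deal with antitone supermartingales and extend sparse ranking functions to total ones.

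*Contributions*

We prove the same theorem (Thm. II.2) without sorting or extension. Let $p(N)$ be the probability that $N$ terminates under call-by-value. We show that no permitted step increases $p$ in expectation. For a deterministic step this follows from a simulation defined by two rules. For a sampling step it follows from Tonelli's theorem, because a sample at a safe position is never copied. Since $p=1$ on values, no strategy terminates with higher probability than call-by-value (Thm. IV.5).

For termination under the strategy itself, we observe the run only where the ranking function is defined. The observed ranks are almost surely bounded. The required decrease is therefore bounded away from zero along almost every run, and recursion is unfolded only finitely often.

No result of [1] is used. From probability theory we use only Tonelli's theorem, monotone convergence, the strong Markov property and Ville's inequality. We do not reprove the confluence lemma or the trace-by-trace comparison of strategies [1, Lem. VI.9, Thm. VI.11], since the ranking theorem does not need them.

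*Outline:* Sec. II gives the definitions and the theorem. Secs. III and IV prove it, with samples drawn afresh as they are needed. Sec. V shows that the sample space of [1] gives the same termination probabilities. Sec. VI discusses related work. App. A contains a standard normalisation proof.

## II. PROBABILISTIC PCF

### A. Syntax and reduction

Let $a$ range over the reals and $g$ over measurable functions $\mathbb R^k\to\mathbb R$, and put $I=[0,1]$.

$$
\begin{aligned}
A,B&::=\mathsf R\mid A\to B\\
V,W&::=\lambda x.M\mid\underline a\\
M,N&::=V\mid x\mid M\,N\mid\underline g(M_1,\dots,M_k)\mid\mathsf YM\mid\mathsf{if}(M<0,N_1,N_2)\mid\mathsf{sample}
\end{aligned}
$$

All terms are simply typed and taken up to renaming of bound variables. Numerals, $\mathsf{sample}$, guards, and the arguments and results of primitives have type $\mathsf R$. The branches of a conditional have any common type, and $\mathsf YM:A\to B$ when $M:(A\to B)\to(A\to B)$. The terms $V$ are the *values*. As in [1], variables are not values.

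Every term has the form $c(M_1,\dots,M_k)$ for a *constructor* $c$, where $\lambda x$ counts as unary, and variables, numerals and $\mathsf{sample}$ as nullary. All arguments of a constructor are called *strict*, except the body of an abstraction and the branches of a conditional.

The deterministic contractions are

$$
\begin{aligned}
(\lambda x.P)V&\mapsto P[V/x],\\
\mathsf Y\lambda x.P&\mapsto\lambda z.\,P[(\mathsf Y\lambda x.P)/x]\,z\quad(z\text{ fresh}),\\
\underline g(\underline{a_1},\dots,\underline{a_k})&\mapsto\underline{g(a_1,\dots,a_k)},\\
\mathsf{if}(\underline a<0,N_1,N_2)&\mapsto N_1\text{ if }a<0,\text{ and }N_2\text{ otherwise.}
\end{aligned}
$$

A substitution instance of a value is a value, so $\mapsto$ is stable under substitution of arbitrary terms. A *redex* is a left-hand side above, or $\mathsf{sample}$.

A *position* is a path in the syntax tree, written as a word in the letters $\lambda,@_1,@_2,\underline g_i,\mathsf Y,\mathsf{if}_i$. Here $@_1$ enters the function of an application and $@_2$ its argument. Call a position *safe* if no $\lambda$ occurs anywhere after an $@_2$ or a $\mathsf Y$. Deleting letters from a safe position leaves it safe.

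A *step* [1, Def. VI.1] either applies $\mapsto$ at any position, or replaces a $\mathsf{sample}$ at a safe position by $\underline a$ with $a\in I$.

### B. Strategies and runs

The *skeleton* of a term is obtained by replacing each numeral by a placeholder $\mathsf X$. The terms with a given skeleton form a copy of some $\mathbb R^m$, and we use the disjoint union of these Borel spaces. Only the finitely many primitives of the initial term matter, so there are countably many skeletons.

A *reduction strategy* for a closed term $M$ is a measurable partial function $r$ from the terms reachable from $M$ to positions. If $r(N)$ is defined, a step must be possible there. If not, $N$ must be a value, and we call it *final*. A strategy may continue to reduce inside a value.

Let $\mathrm{step}_r(N,a)$ be the result of the step at $r(N)$, with outcome $a$ if the redex is $\mathsf{sample}$. For final $N$ put $\mathrm{step}_r(N,a)=N$. Let $Rch_r(M)$ be the set of terms reachable from $M$ by these steps. The *run* of $M$ is the Markov chain

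$$M_0=M,\qquad M_{n+1}=\mathrm{step}_r(M_n,U_n),$$

where the $U_n$ are independent and uniform on $I$. Its filtration is $\mathcal F_n=\sigma(U_0,\dots,U_{n-1})$. Let $p_r(M)$ be the probability that some $M_n$ is final. We say that $M$ is *AST w.r.t.* $r$ if $p_r(M)=1$. By Thm. V.2, this agrees with the definition in [1].

The strategy cbv is undefined on values. In any other closed term, it repeatedly descends into the leftmost strict argument that is not a value, and stops when there is none. By typing, it stops at a redex $R$. We write the term as $E[R]$ and call $E$ an *evaluation context*. The descent passes no $\lambda$, so its position is safe.

We drop the subscript $r$ for cbv, and call $M$ *AST* if $p(M)=1$. Let $p^{(n)}(N)$ be the probability that cbv reaches a value from $N$ within $n$ steps. These functions are measurable, increase to $p$, and equal 1 on values. On non-values, $p^{(0)}=0$ and

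$$p^{(n+1)}(N)=\int_Ip^{(n)}(\mathrm{step}(N,a))\,da,\qquad p(N)=\int_Ip(\mathrm{step}(N,a))\,da.\tag{1}$$

### C. Ranking functions

**Definition II.1** ([1, Defs. VI.13, VI.14]). Let $\epsilon:[0,\infty)\to(0,\infty)$ be antitone, that is, non-increasing.

(i) An *antitone ranking function* on $M$ w.r.t. $r$ is a measurable $f:Rch_r(M)\to[0,\infty)$ such that, for every non-final $N$,

$$f(N)\ge\int_If(\mathrm{step}_r(N,a))\,da+\epsilon(f(N))\cdot\mathbf 1\{\text{the redex at }r(N)\text{ is a }\mathsf Y\text{-redex}\}.$$

(ii) An *antitone sparse ranking function* is a measurable partial function $f:Rch_r(M)\rightharpoonup[0,\infty)$, defined at $M$, with the following property. From every non-final $N\in\mathrm{dom}(f)$, the run almost surely reaches, after at least one step, a term that is final or in $\mathrm{dom}(f)$. If $O$ is the first such term and $K$ is the number of $\mathsf Y$-steps on the way, then

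$$f(N)\ge\mathbb E\big[f(O)+\epsilon(f(O))\,K\big].$$

Here $f$ is read as 0 at final terms outside its domain.

*Ranking functions* and *sparse ranking functions* are the cases $\epsilon=1$.

Measurability of a partial function includes that of its domain, relative to the ambient set of terms. For sparse functions it is left implicit in [1], whose proofs integrate them.

**Theorem II.2** (Confluent ranking). *Let $M$ be a closed PPCF term and $r$ a reduction strategy for $M$. If $M$ has a ranking function of any of these four kinds w.r.t. $r$, then $M$ is AST w.r.t. $r$, and $M$ is AST.*

## III. SUPERMARTINGALES

Typing ensures that an infinite computation must keep unfolding recursion. The proof, by Tait's method, is in App. A.

**Lemma III.1.** *Every infinite sequence of steps contains infinitely many $\mathsf Y$-steps.*

Ville's inequality states that a non-negative supermartingale $(X_k)$ satisfies $\mathbb P[\sup_kX_k\ge c]\le\mathbb E[X_0]/c$ for all $c>0$. In particular, $\sup_kX_k$ is almost surely finite.

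**Theorem III.2.** *Under the hypotheses of Thm. II.2, $M$ is AST w.r.t. $r$.*

*Proof.* In case (i) of Def. II.1, put $T_k=k$. In case (ii), put $T_0=0$, and let $T_{k+1}$ be the least $n>T_k$ such that $M_n$ is final or in $\mathrm{dom}(f)$. By the hypothesis and the strong Markov property, these stopping times are almost surely finite.

Let $X_k=f(M_{T_k})$, and let $K_k$ count the $\mathsf Y$-steps from time $T_k$ to time $T_{k+1}$. In both cases, the strong Markov property and antitonicity of $\epsilon$ give

$$\mathbb E\big[X_{k+1}+\epsilon(\max(X_k,X_{k+1}))\,K_k\;\big|\;\mathcal F_{T_k}\big]\le X_k.$$

This also holds when $M_{T_k}$ is final, since then $X_{k+1}=X_k$ and $K_k=0$.

Thus $(X_k)$ is a non-negative supermartingale, and $X^*=\sup_kX_k$ is almost surely finite. Taking expectations and summing over $k$,

$$\mathbb E\Big[\epsilon(X^*)\sum_kK_k\Big]\le\sum_k\mathbb E\big[\epsilon(\max(X_k,X_{k+1}))\,K_k\big]\le f(M).\tag{2}$$

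Since $\epsilon(X^*)>0$, the total number $\sum_kK_k$ of $\mathsf Y$-steps is almost surely finite. By Lem. III.1, the run almost surely reaches a final term. □

*Remark* III.3. For $\epsilon=1$, inequality (2) also bounds the expected number of $\mathsf Y$-steps under $r$ by $f(M)$. For cbv this recovers [1, Thm. III.10(i)].

## IV. REDUCTION STRATEGY INDEPENDENCE

We now show that no step increases the expectation of $p$.

### A. Deterministic steps

Let $\rhd$ be the least relation on possibly open terms closed under the following rules, where $c$ is any constructor.

$$\frac{M_1\rhd N_1\quad\cdots\quad M_k\rhd N_k}{c(M_1,\dots,M_k)\rhd c(N_1,\dots,N_k)}\ (\mathrm{cong})\qquad\qquad\frac{M\mapsto M'\quad M'\rhd N}{M\rhd N}\ (\mathrm{root})$$

It is reflexive and contains every deterministic step. Moreover,

$$M\rhd N\ \text{ and }\ P\rhd Q\quad\text{imply}\quad M[P/x]\rhd N[Q/x].\tag{3}$$

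This follows by induction on the derivation of $M\rhd N$. The case $x\rhd x$ is the hypothesis $P\rhd Q$, and every other rule instance is stable under substitution.

A value is not a redex, so $V\rhd W$ can only be concluded by (cong). Related values are therefore equal numerals, or abstractions with related bodies.

Write $M\leadsto M'$ if cbv takes $M$ to $M'$ by zero or more deterministic steps. This relation is closed under evaluation contexts, and implies $p(M)=p(M')$ by (1).

**Lemma IV.1** (Simulation). *If $M\rhd N$ and both terms are closed, then $M\leadsto M^\circ$ for some $M^\circ$ such that either*

*(a) $M^\circ$ and $N$ are values and $M^\circ\rhd N$, or*

*(b) neither is a value, and $\mathrm{step}(M^\circ,a)\rhd\mathrm{step}(N,a)$ for all $a\in I$.*

*Proof.* We use induction on the derivation. For (root), the contraction $M\mapsto M'$ is a cbv step, so the induction hypothesis for $M'\rhd N$ suffices.

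For (cong), let $M=c(M_1,\dots,M_k)$ and $N=c(N_1,\dots,N_k)$. If $N$ is a value then so is $M$, and we take $M^\circ=M$. Otherwise $c$ binds no variable, so the arguments are closed. Go through the strict arguments from left to right, reducing $M_i$ to the term $M_i^\circ$ given by the induction hypothesis. Stop after the first $i$ for which $N_i$ is not a value, if there is one. All earlier arguments have become values by (a), so these reductions take place in evaluation contexts. Call the result $M^\circ$.

If there is such an $i$, the next steps of $M^\circ$ and $N$ both take place in argument $i$. The other arguments are related, so (b) follows from (b) for that argument and (cong).

Otherwise $M^\circ$ and $N$ are redexes of the same kind, with related arguments.

- For $\mathsf{sample}$ and primitives, the two results are equal.
- For conditionals, the guards are equal, so related branches are selected.
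- For $\beta$-redexes, the results are related by (3).
- For $\mathsf Y\lambda x.P$ and $\mathsf Y\lambda x.Q$, we have both $P\rhd Q$ and $\mathsf Y\lambda x.P\rhd\mathsf Y\lambda x.Q$. The results are related by (3) and (cong). □

**Lemma IV.2.** *If $M\rhd N$ and both terms are closed, then $p(M)\ge p(N)$.*

*Proof.* We show $p(M)\ge p^{(n)}(N)$ for all such pairs, by induction on $n$. In case (a) of Lem. IV.1, $p(M)=1$. In case (b), $p^{(0)}(N)=0$, and the inductive step is

$$p(M)=\int_Ip(\mathrm{step}(M^\circ,a))\,da\ge\int_Ip^{(n)}(\mathrm{step}(N,a))\,da=p^{(n+1)}(N).\qquad\square$$

### B. Sampling steps

Fix a variable $h:\mathsf R$. A *template* is a term $C$ with no free variable other than $h$, in which $h$ occurs at most once, and only at a safe position. Write $C\langle Q\rangle$ for $C[Q/h]$.

**Lemma IV.3.** *For every template $C$,*

$$\int_Ip(C\langle\underline a\rangle)\,da\le p(C\langle\mathsf{sample}\rangle).$$

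*Proof.* By monotone convergence, it suffices to prove this with $p^{(n)}$ on the left. We use induction on $n$, for all templates at once.

If $C$ is a value, the right side is 1. Otherwise the cbv descent in $C$ stops at $h$ or at a redex. If $C=E[h]$, the right side equals $\int_Ip(C\langle\underline a\rangle)\,da$ by (1), and $p^{(n)}\le p$.

The remaining case is $C=E[R]$ with $R$ a redex. Let $C_b$ be the result of contracting $R$, with outcome $b$ if $R=\mathsf{sample}$. For every closed $Q:\mathsf R$, the descent in $C\langle Q\rangle$ follows the same path. Hence $C\langle Q\rangle$ is not a value, which settles $n=0$, and

$$\mathrm{step}(C\langle Q\rangle,b)=C_b\langle Q\rangle.$$

We claim that $C_b$ is a template. This is clear if $h$ does not occur in $R$. By safety, $h$ cannot occur in the argument of a $\beta$-redex or a $\mathsf Y$-redex, since that argument would be an abstraction. So if $h$ occurs in $R$, it lies in the body of a $\beta$-redex or in a branch of a conditional. It is then either discarded, or kept once with some letters deleted from its position. This proves the claim.

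By (1), Tonelli's theorem and the induction hypothesis,

$$
\begin{aligned}
\int_Ip^{(n+1)}(C\langle\underline a\rangle)\,da&=\int_I\!\int_Ip^{(n)}(C_b\langle\underline a\rangle)\,da\,db\\
&\le\int_Ip(C_b\langle\mathsf{sample}\rangle)\,db=p(C\langle\mathsf{sample}\rangle).\qquad\square
\end{aligned}
$$

**Example IV.4.** Safety cannot be dropped. Let $g(a,b)$ be $-1$ if $a=b$ and $1$ otherwise, and let $\Omega=(\mathsf Y\lambda x.x)\,\underline0$. For

$$C=\big(\lambda u.\,\mathsf{if}(\underline g(u\,\underline0,u\,\underline0)<0,\underline0,\Omega)\big)(\lambda y.h),$$

every $C\langle\underline a\rangle$ terminates, but $p(C\langle\mathsf{sample}\rangle)=0$.

### C. Soundness

**Theorem IV.5.** *For every closed term $M$ and reduction strategy $r$ for $M$, we have $p_r(M)\le p(M)$.*

*Proof.* Every $N\in Rch_r(M)$ satisfies $\int_Ip(\mathrm{step}_r(N,a))\,da\le p(N)$. This is Lem. IV.2 for a deterministic step, is Lem. IV.3 for a sampling step, and is trivial if $N$ is final. So $(p(M_n))_n$ is a supermartingale along the run under $r$. Final terms are values, hence

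$$\mathbb P[M_n\text{ is final}]\le\mathbb E[p(M_n)]\le p(M).$$

Let $n\to\infty$. □

*Proof of Thm. II.2.* Thm. III.2 gives $p_r(M)=1$, and Thm. IV.5 then gives $p(M)=1$. □

## V. AGREEMENT WITH THE TRACE SEMANTICS

In [1], all samples are chosen before the run starts. For cbv they are read in order from a sequence in $I^{\mathbb N}$. For a general strategy they are indexed as follows [1, Defs. VI.5, VI.8].

Skeletons reduce like terms, except that a conditional with guard $\mathsf X$ may take either branch. A *history* is a finite reduction sequence from the skeleton of $M$, recording the position of each step and each branch taken. An *occurrence* $(\sigma,\alpha)$ is a history with a position in its last skeleton. Occurrences are identified by the equivalence relation that the following two clauses generate.

**(P)** When a history is extended by one step, an occurrence is identified with its copy after the step in three cases: it is disjoint from the redex; it lies in the selected branch of the contracted conditional; or it lies in the body of the contracted $\beta$-redex and is not the substituted variable.

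**(C)** The occurrences $(\sigma\rho_1\sigma',\alpha)$ and $(\sigma\rho_2\sigma',\alpha)$ are identified when $\rho_1,\rho_2$ are the two routes of one of these diagrams.

1. Two steps at disjoint positions are taken in either order.
2. A step inside a branch of a conditional redex is followed by contraction of the conditional. The other route contracts first, and then takes that step if its branch survives.
3. A step in the body or argument of a $\beta$-redex, or in the body of a $\mathsf Y$-redex, is followed by contraction of that redex. The other route contracts first, and then takes that step in each copy. For $\mathsf Y$, the outer copy of the body is reduced first, up to exchanging disjoint steps.

Let $L_s(M)$ be the countable set of classes of occurrences of $\mathsf{sample}$. A trace $s\in I^{L_s(M)}$ is drawn from the product measure. After history $\sigma$, the sample at $\alpha$ returns $s([\sigma,\alpha])$. We need only one property of this construction.

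**Lemma V.1** (Freshness). *The sampling steps of a history read pairwise distinct classes.*

*Proof.* We give each occurrence an address, show that equivalent occurrences have equal addresses, and show that no address is sampled twice.

*Addresses.* Regard $\mathsf YN$ as a node with two children, a leaf $\mathsf Y$ and the term $N$. Label every node by a word. Initially the root has the empty label, and an $i$-th child has the one-letter label $i$. A superscript displays a root label, and $w\cdot N$ is $N$ with $w$ prefixed to its root label.

Substitution is given at variables by $x^v[Q/x]=v\cdot Q$. Redexes with empty root label contract by

$$
\begin{aligned}
(\lambda x.P)^u\,V&\mapsto u\cdot P[V/x],\\
F=\mathsf Y^v(\lambda x.P)^u&\mapsto\lambda z.\,(u\cdot P[F/x])\,z^v,\\
\mathsf{if}(\mathsf X<0,N_1,N_2)&\mapsto N_i,\\
\mathsf{sample},\ \ \underline g(\mathsf X,\dots,\mathsf X)&\mapsto\mathsf X,
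\end{aligned}
$$

where new nodes other than $z$ have empty labels. In general, $w\cdot R\mapsto w\cdot R'$ when $R\mapsto R'$. Each history now ends in a labelled skeleton. The *address* of a node is the concatenation of the labels from the root to that node, inclusive.

*Invariance.* Clause (P) preserves addresses, as the rules show directly. For (C), structural induction gives

$$(w\cdot N)[Q/y]=w\cdot(N[Q/y]),\qquad P[N/x][Q/y]=P[Q/y]\big[N[Q/y]/x\big],$$

where $x\ne y$ and $x$ is not free in $Q$. Labelled reduction is therefore stable under substitution, as well as under prefixing.

It follows that both routes of each diagram end in the same labelled skeleton. This is immediate for diagrams 1 and 2. For diagram 3, let a prime mark the effect of the inner step. Apart from the root label of the redex, both routes give respectively

$$u\cdot P'[V/x],\qquad u\cdot P[V'/x],\qquad\lambda z.\,(u\cdot P'[F'/x])\,z^v.$$

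The labelled skeletons still agree after $\sigma'$, so (C) preserves addresses.

*No repetition.* Call two words *incomparable* if neither is a prefix of the other. Extending either word preserves incomparability.

Siblings initially have incomparable labels, and every step preserves this. Indeed, a subterm is only ever replaced by one whose root label extends its own. The only new siblings are in the $\mathsf Y$-rule, and their labels extend those of the former siblings, $u$ and $v$. Consequently distinct leaves always have incomparable addresses.

Call a leaf *live* if it is not $\mathsf X$. The address of each live leaf after a step extends that of some live leaf before it. A leaf introduced by substitution extends the address of the variable replaced. The new leaf $z$ takes the address of the leaf $\mathsf Y$. All other live leaves keep their addresses.

Just after a sample at address $d$ is taken, that leaf is $\mathsf X$, so every live leaf has an address incomparable with $d$. By the preceding paragraph, this remains true at all later times. No later sample has address $d$. □

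**Theorem V.2.** *For every closed $M$ and reduction strategy $r$ for $M$, the traces on which $M$ terminates under $r$ have measure $p_r(M)$, both in $I^{L_s(M)}$ and in $I^{\mathbb N}$.*

*Proof.* Fix a history $\sigma$ with $k$ sampling steps. Let $B_\sigma\subseteq I^k$ be the measurable set of successive outcomes for which $r$ follows $\sigma$ and ends at a final term.

In either trace space, and also for the sequence $(U_n)$, termination with history $\sigma$ is the event that a certain $k$-tuple of coordinates lies in $B_\sigma$. These coordinates depend only on $\sigma$. They are distinct, by Lem. V.1 for $I^{L_s(M)}$ and trivially otherwise. So the event has probability $\mathrm{Leb}^k(B_\sigma)$ in all three models. Sum over the countably many $\sigma$. □

Both conclusions of Thm. II.2 therefore hold in the sense of [1].

## VI. RELATED WORK AND CONCLUSIONS

The theorem, the four kinds of ranking function and the restriction on sampling positions are due to Kenyon-Roberts and Ong [1], who chose that restriction to control the duplication of samples. Lem. V.1 plays the role of their Lem. D.4 together with Lem. VI.7. The confluent semantics is also presented in [2], and the thesis [3] gives a completeness result for the ranking method. We have consulted only the opening parts of [2] and [3], so our detailed comparison is with [1].

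The antitone progress condition originates with McIver, Morgan, Kaminski and Katoen [4]. Using the almost sure boundedness of a non-negative supermartingale to obtain uniform progress is a known idea; see for instance Majumdar and Sathiyanarayana [5]. Sec. III applies it directly at the sparse checkpoints.

The closest results to Thm. IV.5 outside [1] are those of Faggian and Ronchi della Rocca [6] and Faggian and Guerrieri [7]. They obtain strategies that are complete in the limit, by standardisation or factorisation. Their probabilistic calculi have binary choice, which in call-by-value is not resolved under an abstraction, whereas safe positions can lie under abstractions. For continuous sampling, Wand, Culpepper, Giannakopoulos and Cobb [8] validate $\beta$-value conversion and the reordering of draws, using a step-indexed logical relation. Sec. IV needs only an inequality between termination probabilities, and avoids that machinery.

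The relation $\rhd$ adapts the inductive presentations of standard reduction by Loader [9] and Kashima [10], in a line going back to Plotkin [11]. The labels of Sec. V are a simplified form of Lévy's [12]. Naming random choices by structural addresses goes back at least to Wingate, Stuhlmüller and Goodman [13].

*Conclusions:* The confluent ranking theorem follows from two supermartingales along the same run. The ranking function shows that the chosen strategy terminates, and the call-by-value termination probability transfers this to the standard semantics.

## APPENDIX A: SUPPLEMENTARY MATERIAL FOR SEC. III

**Lemma III.1.** *Every infinite sequence of steps contains infinitely many $\mathsf Y$-steps.*

*Proof.* We follow Tait [14], as presented in [15, Ch. 6]. In this proof terms may be open, and *reduction* means one step other than a $\mathsf Y$-step, with sampling allowed at every position. Reduction is stable under substitution. It suffices to show that every term is strongly normalising (SN).

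A term of type $\mathsf R$ is *reducible* if it is SN. A term $M:A\to B$ is reducible if $MN$ is reducible for every reducible $N:A$. We prove three facts together, by induction on types.

1. Reducible terms are SN.
2. Reducts of reducible terms are reducible.
3. A non-abstraction is reducible if all its reducts are. In particular, variables and numerals are reducible.

At $\mathsf R$ these are immediate. At $A\to B$, fact 1 follows because $Mx$ is SN for a variable $x:A$. Fact 2 follows because a reduction of $M$ gives one of $MN$. For fact 3, show that $MN$ is reducible by well-founded induction on the reductions of the reducible term $N$. Since $MN$ is not a redex, its reducts have the form $M'N$ or $MN'$. Both are reducible, so fact 3 at $B$ applies.

Now let $c$ be a constructor other than abstraction or application, and let $N_1,\dots,N_k$ be reducible. A reduct of $c(N_1,\dots,N_k)$ is a numeral, one of the $N_i$, or the result of reducing an argument. So $c(N_1,\dots,N_k)$ is reducible, by fact 3 and well-founded induction on the arguments. This includes $c=\mathsf Y$, whose contraction is excluded.

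Next suppose that $P[N/x]$ is reducible for all reducible $N$. Then $P$ is SN, by taking $N=x$, and every reduct $P'$ satisfies the same supposition, by fact 2. For reducible $N$, the reducts of $(\lambda x.P)N$ have the form $(\lambda x.P')N$, $(\lambda x.P)N'$ or $P[N/x]$. By fact 3 and well-founded induction on $(P,N)$, the term $(\lambda x.P)N$ is reducible. Hence so is $\lambda x.P$.

Structural induction now shows that substituting reducible terms for the free variables of any term gives a reducible term. Applications are handled by the definition, and the other constructors by the last two paragraphs. Taking the identity substitution and using fact 1, every term is SN. □
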